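# What do the heaviest paths in a random contingency table look like?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a uniformly random $n\times n$ non-negative integer matrix with all row and column sums $\lfloor zn\rfloor$, where $z>0$ is fixed, or a uniformly random $n\times n$ doubly stochastic matrix. We prove that the rescaled last passage times of $D$ converge to the directed landscape, and that the heaviest path between opposite corners converges to the directed geodesic.

We deduce this from an invariance principle for tables whose margins need not be equal. It assumes that both dimensions are of order $n$ and that all entries of Barvinok's typical table are of the same order $\rho$, where $1\le\rho\le n^{O(1)}$. Consider polynomially many statistics, each the largest sum of entries over a family of sets of cells. Suppose that every set has at most $w$ cells in each row and column, and that the union of the sets occupies a sufficiently small fraction of each row and column. Then the statistics have asymptotically the same joint distribution function as for a matrix of independent geometric variables, up to a shift of size $w^2\rho\ln^{O(1)}n$.

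## 1. Introduction and the main results

**(1.1) Random contingency tables.** Let $R=(r_1,\dots,r_m)$ and $C=(c_1,\dots,c_n)$ be positive integer vectors with the same total $N$. Throughout, $D=(d_{ij})$ is chosen uniformly among the non-negative integer matrices with row sums $R$ and column sums $C$. A position $e=(i,j)$ is a *cell*, and a row or a column is a *line*. For a set $E$ of cells, $\sigma_E(A)$ is the sum of the entries of the matrix $A$ over $E$.

The *typical table* $Z=(z_{ij})$ maximizes
$$\sum_{i,j}\bigl((z_{ij}+1)\ln(z_{ij}+1)-z_{ij}\ln z_{ij}\bigr)$$
among the non-negative real matrices with margins $(R,C)$. Let $X=(x_e)$ have independent geometric entries with means $z_e$:
$$\Pr\{x_e=k\}=(1-q_e)q_e^k,\qquad q_e=\frac{z_e}{1+z_e},\qquad k=0,1,\dots$$

Barvinok [Ba10] showed that $\ln q_{ij}$ is a function of $i$ plus a function of $j$. Hence $D$ is distributed as $X$ conditioned on having margins $(R,C)$. The condition has probability at least $N^{-O(m+n)}$, so events that are extremely rare for $X$ are rare for $D$. This gives his law of large numbers for $\sigma_E(D)$, but no information about events of constant probability. We ask whether $D$ resembles $X$ at the level of fluctuations, for statistics in which the set $E$ is chosen by optimization.

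**(1.2) Paths and the directed landscape.** A *path* is a sequence of cells in which every step increases $i$ or $j$ by one. Its *weight* in $A$ is the sum of its entries. The *last passage time* $L_A(e,e')$ is the largest weight of a path from $e$ to $e'$. For a contingency table, the passage time from $(1,1)$ to $(m,n)$ is the length of the first row of its Robinson–Schensted–Knuth shape.

The *directed landscape* $\mathcal L(x,s;y,t)$, $s<t$, is the random continuous function constructed by Dauvergne, Ortmann and Virág [DOV22] as the full scaling limit of last passage percolation. The value $\mathcal L(0,0;0,1)$ has the GUE Tracy–Widom distribution, $\mathcal L(0,0;y,1)+y^2$ is the Airy$_2$ process, and $\mathcal L(x,0;y,1)$ is the Airy sheet. Almost surely, for every $0<s<1$ the function
$$x\longmapsto\mathcal L(0,0;x,s)+\mathcal L(x,s;0,1)$$
attains its maximum $\mathcal L(0,0;0,1)$ at a unique point $\Gamma(s)$. With $\Gamma(0)=\Gamma(1)=0$, the function $\Gamma$ is continuous. It is called the *directed geodesic*.

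Given constants $\alpha,\chi,\tau>0$, we rescale an $n\times n$ matrix $A$ as follows. Among its cells with $i-j=\lfloor2\tau xn^{2/3}\rfloor$, let $[x,s]$ be one for which $i+j$ is closest to $2sn$. If $[x,s]=(i,j)$ and $[y,t]=(i',j')$, put
$$\mathcal L_n(x,s;y,t)=\frac{L_A\bigl([x,s],[y,t]\bigr)-\alpha(i'+j'-i-j)}{\chi n^{1/3}}.\tag{1.2.1}$$
For large $n$ this is defined on any given compact subset of $\{0\le s<t\le1\}$. Choose any heaviest path from $(1,1)$ to $(n,n)$, and let $\Gamma_n(s)=(i-j)/(2\tau n^{2/3})$, where $(i,j)$ is a cell of the path with $i+j$ closest to $2sn$.

**(1.3) Theorem.** *Let $A$ be one of the following random matrices.*

(a) *A uniformly random $n\times n$ contingency table with all line sums $\lfloor zn\rfloor$, where $z>0$ is fixed. In this case let*
$$\nu=z(1+z),\qquad\alpha=z+\sqrt\nu,\qquad\chi^3=\sqrt\nu\,(1+2\alpha)^2,\qquad\tau^2=\chi/\sqrt\nu.$$

(b) *The matrix $nU$, where $U$ is uniformly distributed in the polytope of $n\times n$ doubly stochastic matrices. In this case let $\alpha=2$, $\chi=2^{4/3}$, $\tau=2^{2/3}$.*

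*Then $(\mathcal L_n,\Gamma_n)$ converges in distribution to $(\mathcal L,\Gamma)$ as $n\to\infty$. The topology is that of uniform convergence on compact subsets of $\{0\le s<t\le1\}$ for $\mathcal L_n$, and of uniform convergence on $[0,1]$ for $\Gamma_n$.*

In particular, the weight of the heaviest path fluctuates on the scale $n^{1/3}$, and the path wanders a distance of order $n^{2/3}$ from the diagonal. For independent geometric or exponential entries, Theorem 1.3 is due to Dauvergne and Virág [DV21]. We reduce to their result by a general comparison, which uses no exact solvability.

**(1.4) Tame margins and thin sets.** Fix $0<\delta<1$. We call the margins *$\delta$-tame* if
$$\delta n\le m\le n\quad\text{and}\quad\delta\rho\le z_{ij}\le\rho\ \text{ for all }i,j,\quad\text{for some }1\le\rho\le n^{1/\delta}.$$
Apart from the polynomial bound on $\rho$, this is the condition of Barvinok and Hartigan [BH12]. It holds, for example, for the cloned margins of [Ba10]. It also holds for square tables with line sums $r$ when $\delta\le r/n\le n^{1/\delta}$, since then $z_{ij}=r/n$.

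A set of cells is *$\epsilon$-thin* if it has at most $\epsilon n$ cells in every line. A *maximum of width $w$ on $S$* is a function
$$M(A)=\max_{E\in\mathcal E}\sigma_E(A),$$
where $\mathcal E$ is a non-empty family of subsets of $S$, each with at most $w$ cells in every line. The size of $\mathcal E$ is not restricted. The family $\{\emptyset\}$ gives $M=0$.

**(1.5) Theorem.** *For every $0<\delta<1$ there are $\epsilon,\gamma,n_0>0$ with the following property. Let the margins be $\delta$-tame, let $n\ge n_0$, and let $S$ be $\epsilon$-thin. Let $M_k,M_k'$, $k=1,\dots,p$, be maxima of width $w\ge1$ on $S$, let $t_1,\dots,t_p$ be real numbers, and put*
$$G=\max_{1\le k\le p}\,(M_k-M_k'-t_k).$$
*Then for every $\lambda>0$,*
$$\Pr\{G(D)\ge\lambda\}\ \le\ \Pr\{G(X)>0\}+\frac{w^2\rho\,\ln(pn)\ln^\gamma n}{\lambda}+\frac3n.$$
*The same holds with $D$ and $X$ interchanged.*

For passage times the resulting precision is much finer than the scale $\rho n^{1/3}$ of their fluctuations. Call a pair of cells $(i,j),(i',j')$ *diagonal* if $|i-j|,|i'-j'|\le n^{4/5}$ and $i'-i\ge\delta n$.

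**(1.6) Corollary.** *Fix $0<\delta,\kappa<1$. Let $m=n$, let all line sums equal $r$, where $\delta\le r/n\le n^{1/\delta}$, and let $\rho=\max\{1,r/n\}$. If $n$ is large enough, then for any distinct diagonal pairs $(e_k,e_k')$ and any real $t_k$,*
$$\Pr\{L_D(e_k,e_k')\le t_k\text{ for all }k\}\le\Pr\{L_X(e_k,e_k')\le t_k+\rho n^\kappa\text{ for all }k\}+n^{-\kappa/2}.$$
*The same holds with $D$ and $X$ interchanged.*

**(1.7) Earlier work.** Chatterjee, Diaconis and Sly [CDS10] proved that square submatrices of side at most $n^{1/2-\kappa}$ of a random doubly stochastic matrix are asymptotically made of independent exponential variables. Dittmer, Lyu and Pak [DLP20] and Lyu and Mukherjee [LM24] obtained geometric limit laws for entries of contingency tables. The latter paper also treats the cut norm and the singular values. Both papers transfer very rare events from $X$ to $D$. The paths in Theorem 1.3 compete in a region of about $n^{5/3}$ cells, and the events of interest have constant probability, so these results do not apply.

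The Tracy–Widom limit was found by Baik, Deift and Johansson [BDJ99] for permutation matrices, and by Johansson [Jo00] for independent geometric entries. The limit of the longest increasing subsequence itself is in [DV21]. Gerin [Ge23] found the first-order asymptotics for multiset permutations, which are tables with column sums 1.

Our proof has two parts. First, we find the conditional law of an entry, given the entries on a thin set, with relative error $n^{-1}\ln^{O(1)}n$. This uses the log-concavity supplied by Lorentzian polynomials [BrH20], [BLP23]. Determining ratios of counts from the equations they satisfy is in the spirit of Liebenau and Wormald [LW24].

Second, we replace the entries one at a time. This is Lindeberg's method with a smoothed maximum, as in [Ch06] and [CCK13]; for sequential exposure under degree constraints, see [DFRS17]. Conditioning shifts the mean of each entry by about $\rho n^{-1/2}$. Added in absolute value along a path, these shifts give $\rho n^{1/2}$, which exceeds the fluctuations. We show that they cancel, because a maximum has few non-zero second differences when entries are lowered.

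**(1.8) Open questions.** Some restriction on the sets in Theorem 1.5 is necessary, since the sum of a whole row is constant for $D$ but not for $X$. Can thinness be dropped when the width is small? Does Theorem 1.3 extend to all line sums $1<r=o(n)$? What happens for margins that are not tame, such as those in Section 1.6 of [Ba10]?

In Section 2 we estimate ratios of numbers of tables with prescribed zeros. In Section 3 we prove Theorem 1.5. In Section 4 we prove Corollary 1.6 and Theorem 1.3.

## 2. Preliminaries: tables with prescribed zeros

**(2.1) Notation.** The margins are $\delta$-tame and $n$ is large. All line sums then lie between $\delta^2\rho n$ and $\rho n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$, and $\tilde O(\cdot)$ allows an extra factor $\ln^{O(1)}n$. A quantity is *negligible* if it tends to zero faster than every power of $n$, uniformly for fixed $\delta$. Put
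$$K=\lceil\rho\ln^2n\rceil,\qquad B=\rho\sqrt n\,\ln^4n,\qquad\epsilon_0=\delta^2/50,\qquad\nu_e=z_e(1+z_e).$$

We index the coordinates of $\mathbb R^{m+n}$ by lines. A vector is *balanced* if its row coordinates and its column coordinates have the same sum. Let $\iota_v$ be the unit vector of $v$ if $v$ is a row, and minus that unit vector if $v$ is a column. A *root* is a vector $\iota_u-\iota_v$ with $u\ne v$. The matrix with a single 1 in the cell $e=(i,j)$ has as its margins the root $a_e=\iota_i-\iota_j$.

For a set $P$ of cells, let $T_P(b)$ be the number of non-negative integer matrices with margins $b$ that vanish on $P$. For $e\notin P$, the entry $d_e$ of a uniformly random such matrix satisfies
$$\Pr\{d_e\ge k\}=T_P(b-ka_e)/T_P(b).\tag{2.1.1}$$
In this section, probabilities and expectations refer to that random matrix.

**(2.2) Lemma.** *For every root $a$, the sequence $k\mapsto T_P(b+ka)$ is log-concave and has no internal zeros.*

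*Proof.* We follow [BLP23, Section 4.3]. A homogeneous polynomial $\sum c_\beta x^\beta$ is *denormalized Lorentzian* if $\sum c_\beta x^\beta/\beta!$ is Lorentzian. Such polynomials are closed under products [BrH20, Corollary 3.8]. Their coefficients are log-concave in the direction of the difference of two unit vectors [BrH20, Proposition 4.4]. There are no internal zeros in these directions, because the support is M-convex.

For large $Q$, the numbers $T_P(b)$ in any bounded range of $b$ are coefficients of
$$\prod_{(i,j)\notin P}\ \sum_{d=0}^Qx_i^dy_j^{Q-d}.$$
Each factor is denormalized Lorentzian, since its normalization is $(x_i+y_j)^Q/Q!$. Adding a root to $b$ changes the exponent by a difference of two unit vectors. ∎

**(2.3) Lemma.** *Let $P$ be $2\epsilon_0$-thin, and let $b$ be a balanced integer vector with $\|b-(R,C)\|_\infty\le\delta^2\rho n/2$. Then $T_P(b)>0$, and for every cell $e$,*
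$$\ln T_P(b\pm a_e)-\ln T_P(b)=O(1/\rho).$$

*Proof.* The argument below applies to all $b$ at distance at most $\delta^2\rho n/2+3$ from $(R,C)$. Their coordinates lie between $\delta^2\rho n/3$ and $2\rho n$. Hence any $2\epsilon_0n$ rows and $2\epsilon_0n$ columns have margins adding up to at most half of the total. This covers the rows and columns of any non-empty rectangle $I\times J\subset P$, so $T_P(b)>0$ by the supply–demand theorem.

Let $e\notin P$ and $p_e=T_P(b-a_e)/T_P(b)$. By (2.1.1) and Lemma 2.2, $\mathbf E\,d_e\le p_e/(1-p_e)$. Thus $\mathbf E\,d_e=\Omega(\rho)$ implies $p_e\ge e^{-O(1/\rho)}$. Call such a cell *removable at $b$*. By averaging, every line contains a removable cell.

Fix any cell $(i,j)$. The cells $(k,l)$ with $(i,l),(k,j)\notin P$ carry at least half of the total, so one of them is removable. Adding a unit outside $P$ is injective, and $a_{ij}=-a_{kl}+a_{il}+a_{kj}$. Therefore
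$$T_P(b+a_{ij})\ge T_P(b-a_{kl})\ge e^{-O(1/\rho)}T_P(b).\tag{2.3.1}$$

Next choose $(i,l)$ removable at $b$, and $(k,j)$ removable at $b-a_{il}$. Since $b-a_{ij}=(b-a_{il}-a_{kj})+a_{kl}$, inequality (2.3.1) gives $T_P(b-a_{ij})\ge e^{-O(1/\rho)}T_P(b)$. The upper bounds follow by applying these two lower bounds at $b\pm a_{ij}$. ∎

**(2.4) Lemma.** *Let $P$ be $\epsilon_0$-thin, and let $b$ be a balanced integer vector with $\|b-(R,C)\|_\infty\le\delta^2\rho n/4$. Then for any roots $a,a'$,*
$$\ln\frac{T_P(b+a+a')\,T_P(b)}{T_P(b+a)\,T_P(b+a')}=\tilde O\Bigl(\frac1{n\rho^2}\Bigr).$$

*Proof.* Write $T=T_P$. We first prove that for $b$ within distance $\delta^2\rho n/3$ of $(R,C)$,
$$1-\tilde O\Bigl(\frac1{n\rho^2}\Bigr)\le\frac{\sqrt{T(b+a)T(b-a)}}{T(b)}\le1.\tag{2.4.1}$$
The upper bound is Lemma 2.2.

Call a cell *light* if it is outside $P$ and $\mathbf E\,d_e\le2\rho/\epsilon_0$. Each line has at most $2\epsilon_0n$ cells that are not light. Let $J=\lfloor n/\ln^3n\rfloor$. We can greedily choose $J$ matrices $U_1,\dots,U_J$ with margins $a$ and disjoint supports consisting of light cells. If $a$ involves two rows or two columns, each matrix has one entry $1$ and one entry $-1$. If $a=\pm a_{ij}$, it has entries $\pm1,\mp1,\pm1$ in cells of the form $(i,l),(k,l),(k,j)$.

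Let $Q$ be the union of the supports. Call a table *good* if its entries on $Q$ are at most $K$, and $\Omega(J)$ of the supports have all their entries at least $\rho$. We claim that a table is good except with negligible probability.

An entry on $Q$ has mean $O(\rho)$ and a log-concave tail, so it exceeds $K$ with negligible probability. Condition on all entries on $Q$ being at most $K$. The probability of a configuration on $Q$ with margins $b'$ is proportional to $T_{P\cup Q}(b-b')$, where $\|b'\|_\infty=O(\rho n/\ln n)$. By Lemma 2.3, each entry, given the others on $Q$, has a law on $\{0,\dots,K\}$ with consecutive ratios $e^{O(1/\rho)}$. It is therefore at least $\rho$ with conditional probability $\Omega(1)$. The Chernoff bound proves the claim.

For a table $D$, let $f_k$ and $g_k$ be its least entries on the cells where $U_k$ equals $1$ and $-1$ respectively. Put
$$w_k^+=(f_k+1)g_k,\qquad w_k^-=f_k(g_k+1),\qquad s_k=w_k^+-w_k^-=g_k-f_k,\qquad W^\pm=\sum_kw_k^\pm.$$
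If $g_k>0$, then $w_k^-(D+U_k)=w_k^+(D)$ and $W^-(D+U_k)=W^-(D)+s_k(D)$.

Let every table $D'$ with margins $b+a$ and $W^-(D')>0$ divide a unit mass among the tables $D'-U_k$, in proportion to $w_k^-(D')$. Counting the mass received by good tables and using Jensen's inequality, we get
$$T(b+a)\ge\sum_{D\text{ good}}\sum_k\frac{w_k^+}{W^-+s_k}\ge\sum_{D\text{ good}}\frac{(W^+)^2}{W^+W^-+\sum_kw_k^+s_k}.$$
Symmetrically,
$$T(b-a)\ge\sum_{D\text{ good}}\frac{(W^-)^2}{W^+W^--\sum_kw_k^-s_k}.$$
For good tables, $W^\pm=\Omega(J\rho^2)$ and $|s_k|\le K$, so the denominators are positive. The last two denominators add up to $2W^+W^-+\sum_ks_k^2$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities now give
$$\sqrt{T(b+a)T(b-a)}\ge\sum_{D\text{ good}}\frac{W^+W^-}{W^+W^-+\frac12\sum_ks_k^2}.$$
Each term is $1-O(K^2/(J\rho^4))$, which proves (2.4.1).

Finally, write $a=\iota_u-\iota_v$, $a'=\iota_{u'}-\iota_{v'}$ and $b_0=b-\iota_v-\iota_{v'}$. Each of the four arguments in the lemma has the form $b_0+\iota_s+\iota_t$, with $s\in\{u,v\}$ and $t\in\{u',v'\}$. By (2.4.1),
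$$\ln T(b_0+\iota_s+\iota_t)=\tfrac12\ln T(b_0+2\iota_s)+\tfrac12\ln T(b_0+2\iota_t)+\tilde O\Bigl(\frac1{n\rho^2}\Bigr).$$
The main terms cancel in the alternating sum. ∎

For a function $h$ on lines and a cell $e=(i,j)$, write $\partial_eh=h_i-h_j$ for the value at its row minus the value at its column. Call row $i$ and column $j$ *neighbors* if $(i,j)\notin P$.

**(2.5) Lemma.** *Fix a constant $\gamma_0=\gamma_0(\delta)\ge1$, and let $P$ be $\epsilon_0$-thin. For $e\notin P$, let $\kappa_e\ge1/\gamma_0$, with $\kappa_e\le\gamma_0$ whenever $|\partial_eh|\le1/\gamma_0$. Suppose that*
$$\Bigl|\sum_{e\in v\setminus P}\kappa_e\,\partial_eh\Bigr|\le\Delta n\quad\text{for every line }v.$$
*If $\Delta$ is sufficiently small, then $\max h-\min h=O(\Delta)$.*

*Proof.* Suppose that $h_v\ge\max h-\eta$, where $\eta\le1/\gamma_0$. In the sum of $\kappa_e(h_v-h_u)$ over the neighbors $u$ of $v$, every negative term is at least $-\gamma_0\eta$. Hence $\sum_u(h_v-h_u)_+=O((\Delta+\eta)n)$. By Markov's inequality and thinness, more than half of the lines crossing $v$ satisfy $h_u\ge\max h-O(\Delta+\eta)$.

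Apply this to a line where $h$ is largest, and then to one of the lines so obtained. It follows that more than half of the rows have values within $O(\Delta)$ of $\max h$. The same holds for $\min h$, and some row has both properties. ∎

**(2.6) The linear response.** Let $P$ be $\epsilon_0$-thin. The graph of neighbors is connected. So for a balanced vector $y$, the system
$$\sum_{e\in v\setminus P}\nu_e\,\partial_eh=-y_v\quad\text{for all lines }v\tag{2.6.1}$$
determines $h$ up to a constant. For any cell $e=(i,j)$, in $P$ or not, define the linear form $\theta_{P,e}(y)=\partial_eh$. We claim that for some $\gamma_1=\gamma_1(\delta)\ge1$,
$$\nu_e\,|\theta_{P,e}(y)|\le\frac{\gamma_1}n\Bigl(|y_i|+|y_j|+\frac{\|y\|_1}n\Bigr).\tag{2.6.2}$$

Indeed, let $\bar h_v$ be the $\nu$-weighted average of $h$ over the neighbors of $v$. Every $\nu_e$ is of order $\rho^2$, so $h_v-\bar h_v=O(|y_v|/(n\rho^2))$. The normalized weights are $O(1/n)$. Hence $\bar h_v$ differs from the weighted average of $\bar h$ over the neighbors of $v$ by $O(\|y\|_1/(n^2\rho^2))$. Lemma 2.5, applied to a small multiple of $\bar h$ with $\kappa_e=\nu_e/\rho^2$, gives the same bound for $\max\bar h-\min\bar h$. This proves (2.6.2).

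**(2.7) Proposition.** *Let $P$ be $\epsilon_0$-thin, and let $b_P$ be the margins of $Z$ with its entries on $P$ replaced by zeros. Let $b=b_P-y$ be a balanced integer vector with $\|y\|_\infty\le2B$. Then for every cell $e$,*
$$\frac{T_P(b-a_e)}{T_P(b)}=q_e\exp\Bigl\{\theta_{P,e}(y)+\tilde O\Bigl(\frac1{n\rho}\Bigr)\Bigr\}.$$

*Proof.* Lemmas 2.3 and 2.4 apply within distance $2K$ of $b$. Write the ratio as $q_e\exp\varphi_e$. By Lemma 2.3, $\varphi_e=O(1/\rho)$. We have $a_{ij}+a_{11}=a_{i1}+a_{1j}$ and $q_{ij}q_{11}=q_{i1}q_{1j}$. So Lemma 2.4 gives a function $h$ on lines with
$$\varphi_e=\partial_eh+\tilde O\bigl(1/(n\rho^2)\bigr)\quad\text{for all }e.$$

Let $e\notin P$. By Lemma 2.2, $\Pr\{d_e\ge k\}\le(q_e\exp\varphi_e)^k$ for all $k$. By Lemma 2.4, for $k\le K$ the two sides agree up to a factor $1+\tilde O(1/n)$. Put
$$\zeta_e(\varphi)=\sum_{k\ge1}(q_e\exp\varphi)^k,\qquad\varphi_0=\frac1{4\rho}.$$
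Then $\zeta_e(0)=z_e$ and $\zeta_e'(0)=\nu_e$. Since $\ln q_e\le-2\varphi_0$, in the range $-O(1/\rho)\le\varphi\le\varphi_0$ the derivative $\zeta_e'$ is of order $\rho^2$ and $\zeta_e''=O(\rho^3)$. Summing over $k$, we obtain
$$\begin{aligned}\mathbf E\,d_e&=\zeta_e(\varphi_e)+\tilde O(\rho/n)&&\text{if }\varphi_e\le\varphi_0,\\ \mathbf E\,d_e&\ge z_e+\Omega(\rho)&&\text{if }\varphi_e>\varphi_0.\end{aligned}\tag{2.7.1}$$

In both cases
$$(\mathbf E\,d_e-z_e)/\rho=\kappa_e\,\partial_e(\rho h)+\tilde O(1/n),$$
with coefficients $\kappa_e$ that satisfy the conditions of Lemma 2.5 for the function $\rho h$. The margins give $\sum_{e\in v\setminus P}(\mathbf E\,d_e-z_e)=-y_v$. Thus that lemma applies with $\Delta=\tilde O(n^{-1/2})$, and $\varphi_e=\tilde O(1/(\rho\sqrt n))$ for all $e$.

So only the first case of (2.7.1) occurs, and Taylor's formula gives
$$\mathbf E\,d_e-z_e=\nu_e\,\partial_eh+\tilde O(\rho/n).$$
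Hence $h$ solves (2.6.1) for a balanced vector that differs from $y$ by $\tilde O(\rho)$ in each coordinate. The result follows from (2.6.2). ∎

## 3. Proof of Theorem 1.5

We take $\epsilon=\min\{\epsilon_0,1/(16\gamma_1)\}$. Let $D_P$ be the restriction of $D$ to $P$. For a configuration $\xi\in\mathbb Z_+^P$, define the balanced vector $y(\xi)$ by
$$y_v(\xi)=\sum_{e\in P\cap v}(\xi_e-z_e).$$
Call $\xi$ *regular* if its entries are at most $K$ and $\|y(\xi)\|_\infty\le B$.

**(3.1) Lemma.** *Let $e\notin P$, let $P\cup\{e\}$ be $\epsilon$-thin, and let $\xi\in\mathbb Z_+^P$ be regular. Put $\mu(k)=\Pr\{d_e=k\mid D_P=\xi\}$ and $\theta=\theta_{P\cup\{e\},e}(y(\xi))$. Then $\theta=\tilde O(1/(\rho\sqrt n))$, the tail $\sum_{k>K}\mu(k)$ is negligible, and:*

1. *$\mu(k+1)/\mu(k)=q_e\exp\{\theta+\tilde O(1/(n\rho))\}$ for $0\le k\le K$;*
2. *$\mu(k)=\Pr\{x_e=k\}\bigl(1+(k-z_e)\theta+\tilde O(1/n)\bigr)$ for $0\le k\le K$;*
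3. *$\mathbf E(d_e\mid D_P=\xi)=z_e+\nu_e\theta+\tilde O(\rho/n)$.*

*Proof.* The bound on $\theta$ is (2.6.2). The probability $\mu(k)$ is proportional to
$$T_{P\cup\{e\}}\bigl(b_{P\cup\{e\}}-y(\xi)-(k-z_e)a_e\bigr).$$
Proposition 2.7 gives (1), because the term $(k-z_e)a_e$ contributes only $O(K/(n\rho^2))$ to the linear form.

By Lemma 2.2, all consecutive ratios are at most the first one, which is $e^{-\Omega(1/\rho)}$. So the tail is negligible. By (1), for $k\le K$ the probability $\mu(k)$ is proportional to $\Pr\{x_e=k\}\exp\{(k-z_e)\theta+\tilde O(1/n)\}$. Expanding the exponential and normalizing gives (2), and (3) follows. ∎

**(3.2) Lemma.** *If $P$ is $\epsilon$-thin, then $D_P$ is regular except with negligible probability.*

*Proof.* Expose the entries on $P$ one at a time, and stop when the exposed configuration ceases to be regular. By Lemma 3.1, the probability of meeting an entry larger than $K$ is negligible.

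Until we stop, the increment $(d_e-z_e)\mathbf 1\{d_e\le K\}$ has conditional mean at most $4\gamma_1B/n+\tilde O(\rho/n)$ in absolute value, by Lemma 3.1 and (2.6.2). A line contains at most $\epsilon n$ cells of $P$, so these means add up to at most $B/2$ on it. By Azuma's inequality, the centered sum on a line ever reaches $B/2$ in absolute value with probability at most $2\exp\{-\Omega(B^2/(nK^2))\}$. This is negligible. ∎

Let $\xi^e$ denote $\xi$ with its entry at $e$ replaced by zero. For a function $f$ and distinct cells $e,e'$, put
$$\nabla_ef(\xi)=|f(\xi)-f(\xi^e)|,\qquad\nabla_{ee'}f(\xi)=|f(\xi)-f(\xi^e)-f(\xi^{e'})+f(\xi^{ee'})|.$$
Write $e\sim e'$ if the cells are distinct and lie in a common line.

**(3.3) Proposition.** *Let $S$ be $\epsilon$-thin and let $f:\mathbb Z_+^S\to[0,1]$. Suppose that at every point of $\{0,\dots,K\}^S$,*
$$\frac1n\sum_e\nabla_ef+\frac1n\sum_{e\sim e'}\nabla_{ee'}f+\frac1{n^2}\sum_{e\ne e'}\nabla_{ee'}f\le\eta.$$
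*Then $|\mathbf Ef(D_S)-\mathbf Ef(X_S)|\le\tilde O(\eta)$, up to a negligible term.*

*Proof.* Take $D$ and $X$ independent. For $P\subset S$, let $H_P$ agree with $D$ on $P$ and with $X$ on $S\setminus P$, and put $\Phi(P)=\mathbf Ef(H_P)$. We omit negligible terms. All random variables below have polynomially bounded second moments. So by Lemma 3.2 we may disregard irregular configurations of $D$ and entries larger than $K$.

It suffices to prove that for every $P\subset S$,
$$\sum_{e\in S\setminus P}|\Phi(P\cup\{e\})-\Phi(P)|=\tilde O(\eta).\tag{3.3.1}$$
Indeed, we can then pass from $\emptyset$ to $S$ by always adding the cell with the smallest term. The total change is at most $\tilde O(\eta)\sum_{k\le|S|}1/k=\tilde O(\eta)$.

Fix $P$ and $e=(i,j)\in S\setminus P$, and write $H=H_P$. Define
$$F(\xi)=(\xi_e-z_e)\bigl(f(\xi)-f(\xi^e)\bigr),\qquad\psi=\mathbf E\bigl[F(H)\,y(D_P)\bigr].$$
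The vector $\psi$ is balanced. The configurations $H_P$ and $H_{P\cup\{e\}}$ differ only at $e$. Condition on the other entries, subtract $f(H^e)$ from both values of $f$, and apply Lemma 3.1(2). Since $\theta_{P\cup\{e\},e}$ is linear, we get
$$\Phi(P\cup\{e\})-\Phi(P)=\theta_{P\cup\{e\},e}(\psi)+\tilde O(1/n)\,\mathbf E\nabla_ef(H).\tag{3.3.2}$$

To estimate $\psi$, let $e'\in P$. We have
$$|F(H)|\le K\nabla_ef(H),\qquad|F(H)-F(H^{e'})|\le K\nabla_{ee'}f(H).$$
The variable $F(H^{e'})$ is determined by $D_{P\setminus\{e'\}}$ and $X$. By Lemma 3.1(3), the conditional mean of $d_{e'}-z_{e'}$ given these is
$$\nu_{e'}\theta_{P,e'}\bigl(y(D_{P\setminus\{e'\}})\bigr)+\tilde O(\rho/n)=\nu_{e'}\theta_{P,e'}\bigl(y(D_P)\bigr)+\tilde O(\rho/n),$$
where the equality uses (2.6.2). Replace $F(H)$ by $F(H^{e'})$, take the conditional mean, and change $F(H^{e'})$ back to $F(H)$. This gives
$$\mathbf E\bigl[(d_{e'}-z_{e'})F(H)\bigr]=\nu_{e'}\theta_{P,e'}(\psi)+\tilde O(\rho^2)\,\mathbf E\Bigl[\nabla_{ee'}f(H)+\frac1n\nabla_ef(H)\Bigr].$$

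The left sides add up to $\psi_v$ as $e'$ runs over $P\cap v$. By (2.6.2),
$$|\psi_v|\le\gamma_1\epsilon|\psi_v|+\frac{\gamma_1}n\sum_u|\psi_u|+\frac{\gamma_1\epsilon}n\|\psi\|_1+\omega_v.\tag{3.3.3}$$
Here $u$ runs over the lines that cross $v$ at a cell of $P$, and
$$\omega_v=\tilde O(\rho^2)\,\mathbf E\Bigl[\nabla_ef(H)+\sum_{e'\in P\cap v}\nabla_{ee'}f(H)\Bigr].$$

Sum (3.3.3) over the at most $2n$ lines. Each $u$ occurs at most $\epsilon n$ times, so $\|\psi\|_1\le4\gamma_1\epsilon\|\psi\|_1+\|\omega\|_1$. Thus $\|\psi\|_1\le2\|\omega\|_1$. Substituting this into (3.3.3) gives $|\psi_v|=O(\omega_v+\|\omega\|_1/n)$.

Now (3.3.2) and (2.6.2) yield
$$|\Phi(P\cup\{e\})-\Phi(P)|\le\tilde O(1/n)\,\mathbf E\Bigl[\nabla_ef(H)+\sum_{e'\sim e}\nabla_{ee'}f(H)+\frac1n\sum_{e'\ne e}\nabla_{ee'}f(H)\Bigr].$$
The random configuration $H$ is the same for all $e\in S\setminus P$. Summing over $e$ proves (3.3.1). ∎

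**(3.4) Proof of Theorem 1.5.** Put $\beta=2\ln(pn)/\lambda$. We may assume that $\beta K\le1$, since otherwise the claimed bound exceeds 1 for $\gamma\ge3$. Let
$$Y_k=\exp\{\beta(M_k-M_k'-t_k-\lambda/2)\},\qquad Y=\sum_kY_k,\qquad f=\frac Y{1+Y}.$$
If $G\le0$, then $f\le1/n$. If $G\ge\lambda$, then $f\ge1-1/n$. So it is enough to verify the hypothesis of Proposition 3.3 with $\eta=O(\beta Kw^2)$.

For each configuration $\xi$, choose one optimal set for $M_k$ and one for $M_k'$, and let $E_k(\xi)$ be their union. It has at most $2w$ cells in each line. Lowering entries outside $E_k(\xi)$ does not change $Y_k$. Hence $\nabla_eY_k(\xi)=0$ unless $e\in E_k(\xi)$.

For the same reason, $\nabla_{ee'}Y_k(\xi)=0$ if neither cell lies in $E_k(\xi)$, and also if $e'\notin E_k(\xi)\cup E_k(\xi^e)$. So a non-zero second difference requires, up to interchanging the cells,
$$e\in E_k(\xi)\quad\text{and}\quad e'\in E_k(\xi)\cup E_k(\xi^e).$$
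There are $O(w^2n^2)$ such pairs, and $O(w^2n)$ of them satisfy $e\sim e'$. The same counts hold for the pairs in $E_k(\xi)\times E_l(\xi)$.

On $\{0,\dots,K\}^S$, replacing one or two entries by zeros multiplies $Y_k$ by $1+O(\beta K)$, and the factor lies between $e^{-2}$ and $e^2$. Thus each non-zero difference of $Y_k$ is $O(\beta KY_k)$, and
$$\nabla_ef=O\Bigl(\frac{\nabla_eY}{1+Y}\Bigr),\qquad\nabla_{ee'}f=O\Bigl(\frac{\nabla_{ee'}Y}{1+Y}+\frac{\nabla_eY\,\nabla_{e'}Y}{(1+Y)^2}\Bigr).$$
Since $\sum_kY_k/(1+Y)\le1$, the counts above give $\eta=O(\beta Kw^2)$. ∎

## 4. Proofs of Corollary 1.6 and Theorem 1.3

In this section $m=n$ and all line sums equal $r$, with $\delta\le r/n\le n^{1/\delta}$. Put $\bar z=r/n$, $\bar\nu=\bar z(1+\bar z)$ and $\rho=\max\{1,\bar z\}$. To apply Theorem 1.5, we must show that heavy paths stay in a thin set and have small width. Let
$$\Lambda(a,b)=\bar z(a+b)+2\sqrt{\bar\nu ab}.$$
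This function is concave and homogeneous, hence superadditive.

**(4.1) Lemma.** *Except with negligible probability, the following holds in both $X$ and $D$. For every rectangle of $a$ consecutive rows and $b$ consecutive columns, with $\ell=a+b$, the passage time $L$ from its first cell to its last satisfies*
$$L\le\Lambda(a,b)+\tilde O(\rho\ell^{3/4}).$$
*If $1/2\le a/b\le2$, then also $L\ge\Lambda(a,b)-\tilde O(\rho\ell^{3/4})$.*

*Proof.* We begin with $X$. The argument is standard, cf. [BCS06], and we include it to have bounds uniform in $\rho$.

The passage time $L=L(a,b)$ is a convex $\sqrt\ell$-Lipschitz function of the entries. Truncate them at $K$ and apply Talagrand's inequality [Le01, Section 4.2]. It gives $|L-\mathbf EL|=\tilde O(\rho\sqrt\ell)$ except with negligible probability.

Adjoin a zeroth row and a zeroth column of independent geometric entries, with respective means
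$$\alpha_1=\bar z+\sqrt{\bar\nu a/b},\qquad\alpha_2=\bar z+\sqrt{\bar\nu b/a},$$
and put 0 in the corner. Since $(\alpha_1-\bar z)(\alpha_2-\bar z)=\bar\nu$, this is the stationary model. Its passage time $L^*$ has mean $b\alpha_1+a\alpha_2=\Lambda(a,b)$; see [Em16], [Se09]. As $L\le L^*$, the upper bound follows.

Now let $1/3\le a/b\le3$. Decompose $L^*$ according to where the path leaves the added lines, and apply concentration to each term. Up to interchanging rows and columns, some $1\le k\le b$ satisfies
$$\Lambda(a,b)\le k\alpha_1+\mathbf EL(a,b-k+1)+\tilde O(\rho\sqrt\ell).$$
On the other hand, $\mathbf EL(a,b-k+1)\le\Lambda(a,b-k)+O(\rho\sqrt\ell)$, and
$$k\alpha_1+\Lambda(a,b-k)=\Lambda(a,b)-\sqrt{\bar\nu a/b}\,\bigl(\sqrt b-\sqrt{b-k}\bigr)^2.$$
Therefore $k=\tilde O(\ell^{3/4})$. It follows that $\mathbf EL(a,b)\ge\mathbf EL(a,b-k+1)\ge\Lambda(a,b)-\tilde O(\rho\ell^{3/4})$.

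Next consider $D$ on a rectangle with $a,b\le\epsilon n$, and expose its entries one at a time. While the exposed part is regular, Lemma 3.1(1) places the consecutive ratios of the next conditional law on $\{0,\dots,K\}$ between those of the geometric laws with means $\bar z(1\pm n^{-1/4})$. Ordering of ratios implies stochastic ordering, and the tails beyond $K$ are negligible. By Lemma 3.2, we can therefore couple $D$ between two matrices of independent geometric entries with these means, except with negligible probability. The change of mean alters $\Lambda$ by $O(\rho\ell n^{-1/4})=O(\rho\ell^{3/4})$. So both bounds hold for these rectangles.

For a larger rectangle, cut any path into $O(1)$ pieces of at most $\epsilon n$ cells. Superadditivity of $\Lambda$ gives the upper bound. For the lower bound, join heaviest paths through $O(1)$ nearly equal small rectangles placed corner to corner along its diagonal. ∎

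Call a path *heavy* if its weight is within $\rho$ of the passage time between its ends. Every subpath of a heavy path is heavy. The next lemma is a version of Newman's straightness argument [Ne95].

**(4.2) Lemma.** *Fix $0<\kappa<1$ and let $n$ be large. On the event of Lemma 4.1, every heavy path in $D$ or $X$ that joins a diagonal pair lies in*
$$S=\{(i,j):\ |i-j|\le n^{9/10}\}$$
*and has at most $n^\kappa$ cells in every line.*

*Proof.* Suppose that a heavy path crosses an $a\times b$ rectangle from corner to corner, where $1/2\le a/b\le2$ and $\ell=a+b$. Let it visit the cell $(ua,vb)$ of that rectangle. Apply Lemma 4.1 to the rectangle and to the two rectangles spanned by the parts of the path. This gives
$$2\sqrt{\bar\nu ab}\,\Bigl(1-\sqrt{uv}-\sqrt{(1-u)(1-v)}\Bigr)=\tilde O(\rho\ell^{3/4}).$$
The expression in parentheses is at least $(u-v)^2/2$. So the path stays within distance $\tilde O(\ell^{7/8})$ of the diagonal of its rectangle.

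A diagonal pair has $a/b=1+o(1)$, so the first assertion follows. Moreover, if $\ell\ge n^\kappa$, then every subpath of $\lceil\ell^{9/10}\rceil$ cells is heavy and spans a rectangle with side ratio $a/b+o(1)$. Repeat this until the length falls below $n^\kappa$. The number of repetitions is bounded in terms of $\kappa$. All subpaths of the final length thus have side ratio $1+o(1)$, and none lies in a single line. ∎

**(4.3) Proof of Corollary 1.6.** The set $S$ is $\epsilon$-thin for large $n$. For each diagonal pair, restrict the maximum defining its passage time to paths in $S$ with at most $w=n^{\kappa/8}$ cells per line. By Lemma 4.2, this changes none of the passage times in $D$ or $X$, except with negligible probability. Apply Theorem 1.5 with $M_k'=0$, $p\le n^4$ and $\lambda=\rho n^\kappa$. The error is $\tilde O(n^{-3\kappa/4})$. ∎

We need the following result of Dauvergne and Virág [DV21], written in our coordinates.

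**(4.4) Theorem.** *Let the cells of $\mathbb Z^2$ carry independent geometric variables of fixed mean $z$, or independent exponential variables of mean 1. Define $\mathcal L_n$ by (1.2.1) for all $s<t$, with the constants of Theorem 1.3(a) or (b) respectively. Then $\mathcal L_n$ converges in distribution to $\mathcal L$, uniformly on compact subsets of $\{s<t\}$.*

Keeping the cells $[x,s]$ inside the $n\times n$ square changes $s\in[0,1]$ by $O(n^{-1/3})$ for bounded $x$. By continuity of $\mathcal L$, this does not affect the limit.

**(4.5) Proof of Theorem 1.3.**

*Step 1: reduction to $D$ and $X$.* In case (a), take $r=\lfloor zn\rfloor$. The matrix $X$ is obtained from a geometric matrix of mean $z$ by deleting each unit independently with probability $1-r/(zn)=O(1/n)$. Except with negligible probability, a chosen heaviest path between each pair of cells loses only $\tilde O(1)$ units. So Theorem 4.4 holds for $X$.

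In case (b), take $r=n^5$, so that $\rho=n^4$. We use the rounding of [DKM97]. The lattice of integer matrices with zero margins has a fundamental parallelepiped $\Pi$ whose points have entries in $[-2,2]$; see [Ba10, Section 4.1]. Work in the affine space of matrices with line sums $r$. The union of the translates of $\Pi$ by all contingency tables contains the matrices with entries at least $2$, and is contained in the set of matrices with entries at least $-2$.

These two sets are translates of the doubly stochastic polytope dilated by $r-2n$ and $r+2n$. Their volumes have ratio $1+O(n^3/r)$. We can therefore couple $D$ and $U$ so that, with probability $1-o(1)$, all entries of $D-rU$ lie in $[-2,2]$. Then the passage times of $D/\rho$ and $nU$ differ by $o(1)$, and a heaviest path of $U$ is heavy in $D$.

Also, $\lfloor E/\ln(1+1/\rho)\rfloor$ is geometric with mean $\rho$ when $E$ is exponential with mean 1. So the exponential case of Theorem 4.4 holds for $X/\rho$.

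Let $\mathcal L_n^D$ and $\mathcal L_n^X$ be the rescaled passage times of $D$ and $X$, the matrices being divided by $\rho$ in case (b). Below we apply Theorem 1.5 with
$$w=n^{1/20},\qquad\lambda=\rho n^{1/4},\qquad p\le n^8,$$
restricting the paths as in (4.3). The error term tends to zero, and $\lambda$ becomes $o(1)$ after rescaling.

*Step 2: the landscape.* Fix a compact set $\mathcal K\subset\{0\le s<t\le1\}$. For small enough $\delta$ and large $n$, its points give diagonal pairs. Theorem 1.5 with $M_k'=0$ shows that $\mathcal L_n^D$ and $\mathcal L_n^X$ have the same finite-dimensional limits.

Let $\operatorname{osc}_\eta$ denote the largest difference between the values of a function at two points of $\mathcal K$ within distance $\eta$. Apply Theorem 1.5 to all the corresponding differences of passage times. For every $\eta'>0$ we get
$$\Pr\{\operatorname{osc}_\eta\mathcal L_n^D\ge2\eta'\}\le\Pr\{\operatorname{osc}_\eta\mathcal L_n^X>\eta'\}+o(1).$$
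By Theorem 4.4 and the continuity of $\mathcal L$, the right side tends to zero as $n\to\infty$ and then $\eta\to0$. Thus $\mathcal L_n^D$ is asymptotically equicontinuous on $\mathcal K$, and converges in distribution to $\mathcal L$.

*Step 3: nearly optimal paths in $X$.* Extend $X$ to $\mathbb Z^2$, and use a coupling in which $\mathcal L_n^X\to\mathcal L$ almost surely. Consider any paths from $(1,1)$ to $(n,n)$ whose weights are within $3\lambda$ of the optimum. We claim that they converge uniformly to $\Gamma$ after rescaling.

Let $(x,s)$ be a limit point of rescaled cells of these paths. If $0<s<1$, splitting the paths at those cells gives
$$\mathcal L(0,0;x,s)+\mathcal L(x,s;0,1)\ge\mathcal L(0,0;0,1),$$
so $x=\Gamma(s)$.

If $s=0$, the initial parts of the paths have rescaled weight at least $\mathcal L(0,0;0,1)-\mathcal L(x,0;0,1)-o(1)$. Prolong these parts optimally, backward to $[0,-\eta]$ and forward to $[x,\eta]$. It follows that
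$$\mathcal L(0,-\eta;x,\eta)-\mathcal L(0,-\eta;0,0)-\mathcal L(x,0;x,\eta)$$
is bounded below as $\eta\to0$. By [DOV22, Corollary 10.7], $\mathcal L(x,s;y,t)+(x-y)^2/(t-s)$ is almost surely bounded on bounded sets. So the displayed expression is $-x^2/(2\eta)+O(1)$, which forces $x=0$. The case $s=1$ is symmetric.

All limit points therefore lie on the graph of $\Gamma$. The rescaled paths start at $x=0$ and move by steps of size $o(1)$, so they cannot escape to infinity without producing another limit point. This proves the claim.

*Step 4: heavy paths in $D$.* Given $\eta>0$, choose $\eta'>0$ so that the graph of $\Gamma$ meets the closed set
$$V=\{(x,s):\ |x|\ge\eta,\ \min\{s,1-s\}\le\eta'\}$$
with probability at most $\eta$. Let $M'$ be the maximum over the restricted paths from $(1,1)$ to $(n,n)$, and let $M$ be the maximum over those that meet $V$ after rescaling. If there are none, Lemma 4.2 already shows that heavy paths avoid $V$. Otherwise, Theorem 1.5, Lemma 4.2 and Step 3 give
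$$\Pr\{M(D)-M'(D)\ge-\rho\}\le\Pr\{M(X)-M'(X)>-\rho-\lambda\}+o(1)\le\eta+o(1).$$
So with probability at least $1-\eta-o(1)$, no heavy path of $D$ between these corners meets $V$.

Now use a coupling in which $\mathcal L_n^D\to\mathcal L$ almost surely. As in Step 3, every limit point of heavy paths with $\eta'\le s\le1-\eta'$ lies on the graph of $\Gamma$. Paths that avoid $V$ enter this time interval at bounded positions, so they stay bounded. If $\Gamma$ also avoids $V$, their uniform distance from $\Gamma$ is at most $2\eta+o(1)$. Since $\eta$ is arbitrary, $\Gamma_n\to\Gamma$ uniformly in probability in this coupling. This proves the joint convergence. ∎
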